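\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
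\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{The optimal remainder in the oracle inequality and second-order robust efficiency for a regression with Ornstein--Uhlenbeck--L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodic function is observed in continuous time, during $n$ periods, in an Ornstein--Uhlenbeck--L\'evy noise of unknown distribution. We construct an adaptive estimate which satisfies an oracle inequality over the Pinsker weights of each order $k$ with leading constant one and remainder $(\cc_k+o(1))\varsigma^*/n$, where $\varsigma^*$ is the largest noise intensity. The constant $\cc_k$ is explicit, and no estimate has a smaller one. The same constant is the second term of the adaptive robust minimax risk on Sobolev balls, whose first term is Pinsker's bound. It cannot be attained by model selection among these weights, nor by any convex aggregation of them. Only two moments of the noise are required.
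\end{abstract}

\noindent{\bf Key words:} non-parametric regression, Ornstein--Uhlenbeck--L\'evy process, robust risk, improved estimation, sharp oracle inequality, Pinsker constant, second-order efficiency.

\section{Introduction}\label{sec:In}

Suppose that the process
\begin{equation}\label{model}
\mathrm{d}y_t=S(t)\dd t+\mathrm{d}\xi_t,\qquad 0\le t\le n,
\end{equation}
is observed. Here $n$ is an integer, the $1$-periodic function $S\in L_2[0,1]$ is to be estimated, and $\xi$ is an Ornstein--Uhlenbeck--L\'evy process. Of the law $Q$ of $\xi$ we know only that it lies in the family $\cQ_n$ of Section~\ref{sec:Ex}. The quadratic risk and the robust risk of an estimate $\wh S$ are
\[
\cR_Q(\wh S,S)=\E_{Q,S}\|\wh S-S\|^2,\qquad
\cR^*_n(\wh S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wh S,S),
\]
with the norm of $L_2[0,1]$. We put $v_n=n/\varsigma^*$, where $\varsigma^*$ is the largest noise intensity in $\cQ_n$. A sequence is called \emph{slow} if it is $o(n^\epsilon)$ for every $\epsilon>0$.

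Extending the work of Konev and Pergamenshchikov \cite{KP}, Pchelintsev and Pergamenshchikov \cite{PP} proposed a procedure $S^*$ which selects one of the shrinkage estimates $(S^*_\gamma)_{\gamma\in\Gamma}$. For continuously differentiable $S$ and $0<\rho<1/2$ they obtained the oracle inequality
\begin{equation}\label{old1}
\cR^*_n(S^*,S)\le\frac{1+5\rho}{1-\rho}\min_{\gamma\in\Gamma}\cR^*_n(S^*_\gamma,S)+\frac{\mathbf B^*_n(1+\|\dot S\|^2)}{\rho n}
\end{equation}
with a slow $\mathbf B^*_n$ \cite[Theorem 4.3]{PP}. Taking weights of Pinsker's type for $\Gamma$, they deduced that $S^*$ is efficient on every Sobolev ball $W_{k,r}$:
\begin{equation}\label{old2}
\sup_{S\in W_{k,r}}\cR^*_n(S^*,S)=(1+o(1))\,l_k(r)\,v_n^{-2k/(2k+1)},
\end{equation}
where $l_k(r)$ is the Pinsker constant \cite[Corollary 5.3]{PP}. Related results for L\'evy noise and for discrete data are in \cite{PPP,PPPo}.

Property \eqref{old2} does not single out a best procedure. In Gaussian white noise, Pinsker's bound \cite{Pi} is attained adaptively by many different methods, beginning with \cite{EP,Go}. To tell them apart one has to look at the remainder. For ordered families of linear estimates, such as the Pinsker estimates of a given order, Kneip \cite{Kn} bounded the excess over the oracle risk $R$ by $C(\sqrt{R/n}+1/n)$. Chernousova, Golubev and Krymova \cite{CGK} reduced this to $Cn^{-1}\ln(2+nR)$. Bellec and Yang \cite{BY}, in the work closest to ours, reached $C/n$ with an unspecified absolute constant. For $\nu$ arbitrary linear estimates the optimal order is $n^{-1}\ln\nu$; see \cite{LB,DS,Be}. On the minimax side, Allard \cite{Al} recently quantified the error in Pinsker's lower bound. For $W_{k,r}$ his error term has order $n^{-1+1/(4k+2)}\sqrt{\ln n}$, which is much larger than $1/n$. We know of no earlier determination of the best constant at the order $1/n$ in the oracle inequality for Pinsker weights, or in the adaptive version of Pinsker's theorem, even for white noise.

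Our aim is to find this constant. It is the same in both problems:
\begin{equation}\label{ck}
\cc_k=-\frac4\pi\int_0^\infty\ln\left((k+1)\int_0^1\frac{s^2x^k}{s^2+x^{2k}}\dd x\right)\mathrm{d}s-\frac{4(k+1)}{3k+1}+\frac{2(k+1)}{4k+1}.
\end{equation}
We construct one estimate $\wt S$ such that, for every $k\ge1$ and uniformly in $S\in L_2[0,1]$,
\[
\cR^*_n(\wt S,S)\le\min_{\gamma}\cR^*_n(\wh S_\gamma,S)+\frac{\cc_k+o(1)}{v_n}.
\]
The minimum is over the Pinsker estimates of order $k$ with cut-off between $n^\delta$ and $n$, for any fixed $0<\delta<1$. It follows that
\[
\sup_{S\in W_{k,r}}\cR^*_n(\wt S,S)\le l_k(r)\,v_n^{-2k/(2k+1)}+\frac{\cc_k+o(1)}{v_n}.
\]
No estimate has a smaller constant in the first inequality, and none has a smaller constant in the second uniformly on an interval of radii $r$. Selecting or averaging the Pinsker estimates of order $k$ always leads to a strictly larger constant. For large $n$ the estimate $\wt S$ also satisfies \eqref{old1}, with leading constant one and without any smoothness of $S$.

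The new element is a correction of the Pinsker estimate. We measure the deviations of the observed energy from the least favourable one on several frequency blocks, transform them by a certain partial isometry, and use the result to adjust the shrinkage on each block. The other tools are known: jump filtering (see, e.g., \cite{Mai}), blockwise shrinkage \cite{EP}, Stein's unbiased risk estimate \cite{St}, exponential weighting \cite{LB}, the cost function of $Q$-aggregation \cite{DRZ}, and the van Trees inequality \cite{GL}. The use of the Fisher information of a prior in second-order minimax bounds goes back to Levit \cite{Le} and Bickel \cite{Bi}.

Section~\ref{sec:Ex} describes the noise and removes its jumps. The corrected estimates are introduced in Section~\ref{sec:Imp}. Section~\ref{sec:Mo} defines $\wt S$ and states the oracle inequalities, and Section~\ref{sec:Ae} deals with efficiency. The stochastic integrals are studied in Section~\ref{sec:Stc} and the main results are proved in Section~\ref{sec:Prf}. Auxiliary lemmas are collected in the Appendix.

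\section{Ornstein--Uhlenbeck--L\'evy noise}\label{sec:Ex}

The noise in \eqref{model} solves
\[
\mathrm{d}\xi_t=a\xi_t\dd t+\varrho_1\dd w_t+\varrho_2\dd z_t,\qquad\xi_0=0.
\]
Here $w$ is a standard Brownian motion, $\varrho_1>0$, and $z$ is an independent centered purely discontinuous L\'evy process whose L\'evy measure satisfies $\int x^2\,\Pi(\mathrm{d}x)=1$. The family $\cQ_n$ consists of the laws of all such processes with
\[
-a_{\max}\le a\le0,\qquad\varrho_1^2\ge\underline\varrho,\qquad\sigma_Q:=\varrho_1^2+\varrho_2^2\le\varsigma^*.
\]
The bounds $a_{\max}$ and $0<\underline\varrho\le\varsigma^*$ are known. They may depend on $n$, provided that $a_{\max}$, $1/\underline\varrho$ and $\varsigma^*$ are slow. This is the family of \cite{PP} without the condition $\int x^8\,\Pi(\mathrm{d}x)<\infty$. It contains the law $Q_0$ of $\sqrt{\varsigma^*}\,w$.

We use the trigonometric basis: $\phi_1=1$, and for $j\ge2$ the function $\phi_j(t)$ is $\sqrt2\cos(\varpi_jt)$ if $j$ is even and $\sqrt2\sin(\varpi_jt)$ if $j$ is odd, where $\varpi_j=2\pi[j/2]$. Put
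\[
\theta_j=\int_0^1S\phi_j\dd t,\qquad\wh\theta_j=\frac1n\int_0^n\phi_j(t)\dd y_t.
\]
The jumps of $\xi$ are those of $y$, so they can be subtracted. Let $\check\theta_1=\wh\theta_1$ and
\begin{align*}
\check\theta_j&=\wh\theta_j-\frac1n\lim_{i\to\infty}\sum_{t\le n}\phi_j(t)\,\Delta y_t\,\mathbf 1_{\{|\Delta y_t|>1/i\}},\qquad j\ge2,\\
\ve^2&=\lim_{i\to\infty}\frac1i\sum_{j\le i}\check\theta_j^{\,2},\qquad X_j=\check\theta_j/\ve.
\end{align*}
These statistics do not involve $Q$. We write $\preceq$ for the usual order on symmetric matrices, and $a_*=2(1+a_{\max})^2$.

\begin{proposition}\label{Pr.noise}
For all $Q\in\cQ_n$ and $S\in L_2[0,1]$ the limits above exist a.s., and $\ve^2=\varrho_1^2/n$. With $\vt_j=\theta_j/\ve$,
\[
X_j=\vt_j+\eta_j+\psi_j,\qquad\wh\theta_j/\ve=\vt_j+\eta_j+\psi'_j.
\]
Here $\eta$ is a centered Gaussian sequence with covariance matrix $V\preceq\Id$, the sequences $\psi$ and $\psi'$ are centered and independent of $\eta$, and $\eta+\psi'$ has covariance matrix $(\sigma_Q/\varrho_1^2)V$. Moreover,
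\begin{equation}\label{noise}
1-V_{jj}\le\frac{a_*}{j^2},\qquad\E\psi_j^2\le\frac{\varrho_2^2}{\varrho_1^2}\,\frac{a_*}{j^2},\qquad j\ge1.
\end{equation}
\end{proposition}

Our upper bounds use nothing about the noise except this proposition.

\section{Corrected Pinsker estimates}\label{sec:Imp}

For a weight vector $\gamma\in[0,1]^n$, extended by zero to $j>n$, the weighted least squares estimate is $\wh S_\gamma=\sum_j\gamma(j)\wh\theta_j\phi_j$. By Proposition~\ref{Pr.noise},
\begin{equation}\label{linrisk}
\cR_Q(\wh S_\gamma,S)=\sum_{j\ge1}(1-\gamma(j))^2\theta_j^2+\frac{\sigma_Q}n\sum_{j\ge1}\gamma^2(j)V_{jj}.
\end{equation}
The Pinsker weights \cite{Pi} of order $k\ge1$ with cut-off $\omega>0$ are
\[
\gamma_{k,\omega}(j)=1-b^{k,\omega}_j,\qquad
b^{k,\omega}_j=\min\Big(1,\frac{\alpha_{k,j}}{(\pi\omega)^k}\Big),\qquad
\alpha_{k,j}=\Big(1+\sum_{i=1}^k\varpi_j^{2i}\Big)^{1/2}.
\]
The sequence $b^{k,\omega}$ is positive and nondecreasing. If $\omega\le n$, it equals one for $j>n$.

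Fix a finite nonempty set $\Gamma\subset[0,1]^n$ of further weights with which we wish to compete; $\Gamma=\{0\}$ is allowed. We assume only that $\ln\nu$ is slow, where $\nu=\card\Gamma$. Define
\[
\Lambda=\ln(n\nu),\quad m=\lceil\ln\Lambda\rceil,\quad\tau=\Lambda^3,\quad H=\Lambda^5,\quad L=5\sqrt{mH},\quad d=\lceil\tau^3a_*\varsigma^*/\underline\varrho\,\rceil.
\]
All these sequences are slow and tend to infinity. From now on $n$ is large, and $\cI=\{d+1,\dots,n\}$. By \eqref{noise},
\begin{equation}\label{small}
\sum_{j\in\cI}\big(1-V_{jj}+\E\psi_j^2\big)\le\tau^{-3}.
\end{equation}

The vector $(\vt_j)_{j\in\cI}$ will be estimated by $X-h(X)$, where $X=(X_j)_{j\in\cI}$ and $h:\bbr^\cI\to\bbr^\cI$. Stein's risk estimate for this rule is
\[
U[h](x)=\card\cI-2\dive h(x)+|h(x)|^2,
\]
where $|\cdot|$ is the Euclidean norm. Products of vectors are taken coordinatewise. For the linear field $h(x)=bx$, $b\in\bbr^\cI$, the risk estimate and the risk in white noise are
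\[
U_b(x)=\sum_{j\in\cI}\big(b_j^2(x_j^2-1)+(1-b_j)^2\big),\qquad
R_b(\vt)=\sum_{j\in\cI}\big(b_j^2\vt_j^2+(1-b_j)^2\big).
\]
For $E\subset\cI$ put
\[
s_b(E)=\sum_{j\in E}b_j,\qquad Y_b(E)=\sum_{j\in E}(b_j^2x_j^2-b_j).
\]
Expanding the square gives, for every real $t$,
\begin{equation}\label{pert}
U_{b(1-t\mathbf 1_E)}=U_b-2tY_b(E)+t^2\big(s_b(E)+Y_b(E)\big).
\end{equation}

A \emph{Pinsker vector} is the restriction to $\cI$ of some $b^{k,\omega}$ with $k,\omega\in\{1,\dots,n\}$. For such a vector $b$ we split the interval $A_b=\{j\in\cI:b_j<1\}$ into the blocks
\[
E_l=\{j\in\cI:(l-1)/m\le b_j<l/m\},\qquad1\le l\le m,
\]
and write $s_l=s_b(E_l)$. Let $\cP$ be the set of Pinsker vectors with $\min_ls_l\ge L^8$. For $b\in\cP$ define $Z,e\in\bbr^m$ and a number $\bar Z_b$ by
\[
Z_l=\frac{Y_b(E_l)}{\sqrt{s_l}},\qquad e_l=\sqrt{\frac{s_l}{s_b(A_b)}},\qquad\bar Z_b=\langle e,Z\rangle=\frac{Y_b(A_b)}{\sqrt{s_b(A_b)}}.
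\]
Let $B=\diag(1/m,2/m,\dots,1)$ and $P=\Id-ee^\top$. Let $O$ be the partial isometry in the polar decomposition
\[
BP=O\,(PB^2P)^{1/2},\qquad O^\top O=P.
\]
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and to zero on $[2,\infty)$. The \emph{corrected field} $h^b$ is
\begin{equation}\label{hb}
h^b_j(x)=b_j\Big(1-\frac{\beta_l}{\sqrt{s_l}}\Big)x_j\quad(j\in E_l),\qquad\beta=\chi(|Z|/L)\,(\Id-O)Z,
\end{equation}
with $h^b_j(x)=x_j$ for $j\notin A_b$. The cost of the correction is expressed by the following functional of a probability measure $\mu$ on $[0,1]$:
\[
\K(\mu)=-\frac4\pi\int_0^\infty\ln\left(\int\frac{s^2}{s^2+t^2}\,\mu(\mathrm{d}t)\right)\mathrm{d}s.
\]

\begin{proposition}\label{Pr.corr}
There is an absolute constant $C$ such that, for all $b\in\cP$ and $x\in\bbr^\cI$,
\begin{equation}\label{global}
|h^b(x)-bx|\le CL,\qquad\|Dh^b(x)\|_{\rm op}\le C,\qquad U[h^b]\le U_b+CL^2.
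\end{equation}
If $|Z|<L$, then, with $\mu_b=\sum_le_l^2\delta_{l/m}$,
\begin{equation}\label{local}
U[h^b]\le U_b-\bar Z_b^2+\K(\mu_b)+C/L.
\end{equation}
\end{proposition}

\begin{remark}
By \eqref{pert}, $\bar Z_b^2$ is essentially what is gained in $U_b$ by tuning a common factor of the $b_j$, that is, by tuning the cut-off. This would correspond to $P$ in place of $O$ in \eqref{hb}. Every matrix $O$ with $O^\top O=P$ gives the same gain, at the cost $4\tr B(\Id-O)$, and the polar factor minimizes this cost.
\end{remark}

\section{Aggregation method and oracle inequalities}\label{sec:Mo}

Let $\cB\subset[0,2]^\cI$ consist of the following vectors:
\begin{itemize}
\item $b(1-t\mathbf 1_E)$, where $b$ is a Pinsker vector, $E\subset\cI$ is an interval and $t\in\{0,\pm1,\pm1/2,\dots,\pm1/n\}$;
\item the restriction to $\cI$ of $1-\gamma'$, where $\gamma'$ is obtained from some $\gamma\in\Gamma$ by replacing its first $d'$ entries by $i/n$, with $d',i\in\{0,\dots,n\}$.
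\end{itemize}
Put $D(b,c)=|(b-c)x|^2$. We use two kinds of candidates $i$, each with a field $h_i$ and a cost $J_i$:
\begin{align*}
i&=b\in\cP:&h_i&=h^b,&J_i&=U_b;\\
i&=(b,c)\in\cB^2:&h_i&=\frac{b+c}2\,x,&J_i&=\frac{U_b+U_c}2-\frac{D(b,c)}8+H.
\end{align*}
They are combined with exponential weights,
\[
h(x)=\sum_ip_i(x)h_i(x),\qquad p_i=\frac{e^{-J_i/\tau}}{\sum_{i'}e^{-J_{i'}/\tau}},
\]
and our estimate is
\begin{equation}\label{est}
\wt S=\sum_{j\le d}\check\theta_j\phi_j+\ve\sum_{j\in\cI}\big(X-h(X)\big)_j\,\phi_j.
\end{equation}

Introduce the probability measure $\mu_k(\mathrm{d}t)=(1+1/k)\,t^{1/k}\dd t$ on $[0,1]$ and the numbers
\[
\nn_k=\int(4t^2-2t^3)\dd\mu_k,\qquad\mm_k=2\int t(1-t)^2\dd\mu_k=2\int t\dd\mu_k-\nn_k.
\]
The substitution $t=x^k$ turns \eqref{ck} into the first formula below, and the second defines $\bar\cc_k$:
\[
\cc_k=\K(\mu_k)-\nn_k,\qquad\bar\cc_k=4\int t\dd\mu_k-\nn_k.
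\]
By Lemma~\ref{Le.K}, and since $4t-4t^2+2t^3<2$ on $[0,1)$,
\[
0<\mm_k\le\cc_k<\bar\cc_k<2.
\]
For example, $\cc_1\approx1.18$ and $\bar\cc_1=22/15$. For $0<\delta<1$ let
\[
\Gamma_{k,\delta}=\{\gamma_{k,\omega}:\ \omega\text{ an integer},\ n^\delta\le\omega\le n\}.
\]

\begin{theorem}\label{Th.oracle}
For every $k\ge1$ and $0<\delta<1$, uniformly in $Q\in\cQ_n$ and $S\in L_2[0,1]$,
\[
\cR_Q(\wt S,S)\le\min_{\gamma\in\Gamma_{k,\delta}}\cR_Q(\wh S_\gamma,S)+(\cc_k+o(1))\frac{\varrho_1^2}n\qquad(n\to\infty).
\]
In particular,
\[
\cR^*_n(\wt S,S)\le\min_{\gamma\in\Gamma_{k,\delta}}\cR^*_n(\wh S_\gamma,S)+\frac{\cc_k+o(1)}{v_n}.
\]
\end{theorem}

Let $\Sigma_n$ be the class of all estimates based on $(y_t)_{t\le n}$. Let $\Sigma_{n,k}$ be the subclass of convex combinations of $\wh S_{\gamma_{k,1}},\dots,\wh S_{\gamma_{k,n}}$ with arbitrary data-dependent coefficients. It contains every model selection rule, every exponentially weighted aggregate and the $Q$-aggregate of these estimates.

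\begin{theorem}\label{Th.oraclelow}
For every $k\ge1$ and $0<\delta<1$,
\[
\lim_{n\to\infty}\ \inf_{\wh S\in\Sigma_n}\ \sup_{S\in L_2[0,1]}v_n\Big(\cR^*_n(\wh S,S)-\min_{\gamma\in\Gamma_{k,\delta}}\cR^*_n(\wh S_\gamma,S)\Big)=\cc_k.
\]
If $\Sigma_n$ is replaced by $\Sigma_{n,k}$, the lower limit is at least $\bar\cc_k>\cc_k$.
\end{theorem}

The next statement is a by-product, which shows that the guarantee \eqref{old1} has not been lost. By a \emph{shrinkage estimate} with weight $\gamma$ we mean any estimate
\[
S^*_\gamma=\wh t\,\sum_{j\le d'}\wh\theta_j\phi_j+\sum_{j>d'}\gamma(j)\wh\theta_j\phi_j,
\]
where $0\le d'\le n$ is nonrandom and $\wh t$ is a real statistic. Both $\wh S_\gamma$ and the improved estimates of \cite{PP} in the trigonometric basis have this form.

\begin{theorem}\label{Th.general}
There are an absolute constant $C$ and an $n_0$ such that, for all $n\ge n_0$, $Q\in\cQ_n$, $S\in L_2[0,1]$ and all shrinkage estimates $(S^*_\gamma)_{\gamma\in\Gamma}$,
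\[
\cR_Q(\wt S,S)\le\min_{\gamma\in\Gamma}\cR_Q(S^*_\gamma,S)+\frac{C\varsigma^*(d+L^2)}n.
\]
The numerator is slow, and the same inequality holds for the robust risk.
\end{theorem}

\begin{remark}
The oracle inequality of \cite{PP} is stated under abstract moment conditions, which are then checked for the Ornstein--Uhlenbeck--L\'evy noise. We make no claim for every noise that satisfies those conditions. Our estimate uses the whole continuous record, and it is designed for the asymptotic theory: the number of candidates is polynomial in $n\nu$, but large.
\end{remark}

\section{Second-order asymptotic efficiency}\label{sec:Ae}

Let $W_{k,r}$ be the set of $k$ times differentiable $1$-periodic functions $f$ with $\sum_{i=0}^k\|f^{(i)}\|^2\le r$. In terms of Fourier coefficients this constraint reads $\sum_j\alpha_{k,j}^2\theta_j^2\le r$. The Pinsker constant is
\[
l_k(r)=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac k{\pi(k+1)}\Big)^{2k/(2k+1)}.
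\]
We measure the excess of the maximal robust risk over Pinsker's bound by
\[
\mathbf D_n(\wh S;k,r)=v_n\Big(\sup_{S\in W_{k,r}}\cR^*_n(\wh S,S)-l_k(r)\,v_n^{-2k/(2k+1)}\Big).
\]
In this notation \eqref{old2} says that $\mathbf D_n(S^*;k,r)=o(v_n^{1/(2k+1)})$. Throughout this section $k\ge1$ and $0<r_1<r_2<\infty$ are arbitrary and fixed. We begin with the lower bound.

\begin{theorem}\label{Th.low}
We have
\[
\liminf_{n\to\infty}\ \inf_{\wh S\in\Sigma_n}\ \sup_{r_1\le r\le r_2}\mathbf D_n(\wh S;k,r)\ge\cc_k.
\]
With $\Sigma_{n,k}$ in place of $\Sigma_n$, the bound is $\bar\cc_k$. Both bounds remain true when $\cR^*_n$ is replaced by $\cR_{Q_0}$.
\end{theorem}

The estimate \eqref{est}, which depends on none of $k$, $r_1$, $r_2$, attains it.

\begin{theorem}\label{Th.up}
Uniformly in $Q\in\cQ_n$ and $r\in[r_1,r_2]$,
\begin{equation}\label{eachQ}
\sup_{S\in W_{k,r}}\cR_Q(\wt S,S)\le l_k(r)\Big(\frac{\varrho_1^2}n\Big)^{2k/(2k+1)}+(\cc_k+o(1))\frac{\varrho_1^2}n+\frac{2a_*\varrho_2^2}n.
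\end{equation}
Moreover, $\limsup_{n\to\infty}\sup_{r_1\le r\le r_2}\mathbf D_n(\wt S;k,r)\le\cc_k$.
\end{theorem}

\begin{corollary}
The estimate $\wt S$ is second-order efficient:
\[
\lim_{n\to\infty}\ \sup_{r_1\le r\le r_2}\mathbf D_n(\wt S;k,r)=\lim_{n\to\infty}\ \inf_{\wh S\in\Sigma_n}\ \sup_{r_1\le r\le r_2}\mathbf D_n(\wh S;k,r)=\cc_k.
\]
\end{corollary}

\begin{remark}
If $k$ and $r$ are known, a linear Pinsker estimate has $\mathbf D_n\le o(1)$ by Lemma~\ref{Le.sums}. Adaptation to the radius therefore has a positive price, however short the interval $[r_1,r_2]$. Not knowing $k$ and $Q$ adds nothing to this price, because the lower bound holds when they are known.
\end{remark}

\begin{remark}
The leading term in \eqref{eachQ} contains the Brownian intensity $\varrho_1^2$ and not the full intensity $\sigma_Q$. The jumps affect only the remainder.
\end{remark}

\section{Stochastic calculus for the noise}\label{sec:Stc}

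\begin{proof}[Proof of Proposition~\ref{Pr.noise}]
For a continuous function $f$ put $F(s)=a\int_s^ne^{a(t-s)}f(t)\dd t$. Since $\xi_t=\int_0^te^{a(t-s)}(\varrho_1\dd w_s+\varrho_2\dd z_s)$, the stochastic Fubini theorem gives
\[
\int_0^nf\dd\xi=\int_0^n(f+F)\,(\varrho_1\dd w+\varrho_2\dd z).
\]
If $a=0$, then $F=0$. If $a<0$, then $F'=-a(f+F)$ and $F(n)=0$, so that $2\int_0^nF(f+F)\dd s=F^2(0)/a$. Hence
\begin{equation}\label{energy}
\int_0^n(f+F)^2\dd s=\int_0^nf^2\dd s-\int_0^nF^2\dd s-\frac{F^2(0)}{|a|}.
\end{equation}
Let $F_j$ correspond to $\phi_j$, and define
\[
\eta_j=\frac1{\sqrt n}\int_0^n(\phi_j+F_j)\dd w,\qquad\psi'_j=\frac{\varrho_2}{\varrho_1\sqrt n}\int_0^n(\phi_j+F_j)\dd z.
\]
Then $\wh\theta_j=\theta_j+\varrho_1n^{-1/2}(\eta_j+\psi'_j)$, and the It\^o isometry gives the covariance of $\eta+\psi'$. Identity \eqref{energy}, applied to linear combinations of the $\phi_j$, shows that $V\preceq\Id$. For $j\ge2$ we have $\varpi_j\ge2j$, so $|F_j|\le2\sqrt2\,|a|/\varpi_j\le\sqrt2\,|a|/j$. By \eqref{energy}, $1-V_{jj}\le2(a^2+|a|)/j^2\le a_*/j^2$.

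For $j\ge2$ we also have $\int_0^n\phi_j\dd t=0$. The sums in the definition of $\check\theta_j$ are therefore equal to the corresponding compensated sums. As a sequence in $i$ they form an $L_2$-bounded martingale, which converges a.s.\ to $\varrho_2\int_0^n\phi_j\dd z$. Thus $\check\theta_j=\theta_j+\varrho_1n^{-1/2}(\eta_j+\psi_j)$, where
\[
\psi_1=\psi'_1,\qquad\psi_j=\frac{\varrho_2}{\varrho_1\sqrt n}\int_0^nF_j\dd z\quad(j\ge2).
\]
This proves \eqref{noise} for $j\ge2$. For $j=1$ it follows from $0\le V_{11}\le1$.

Finally, $\check\theta_j$ is the sum of $\varrho_1n^{-1}\int_0^n\phi_j\dd w$ and of a sequence that is a.s.\ square summable. The first summands are independent $N(0,\varrho_1^2/n)$ variables, so $\ve^2=\varrho_1^2/n$ by the strong law of large numbers.
\end{proof}

\section{Proofs}\label{sec:Prf}

The letter $C$ denotes absolute constants in Sections~\ref{ss1} and~\ref{ss2}. From Section~\ref{ss3} on it may depend on $k$. In the upper bounds every $o(1)$ is uniform in $Q$, $S$, $x$, the candidates and the reference vector $b^0$.

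\subsection{Proof of Proposition~\ref{Pr.corr}}\label{ss1}

The vectors $f_l=bx\mathbf 1_{E_l}/\sqrt{s_l}$ have disjoint supports, and
\[
h^b=bx-\sum_l\beta_lf_l,\qquad|f_l|^2=1+Z_l/\sqrt{s_l},\qquad\nabla Z_l=2bf_l.
\]
Also $\langle bx,f_l\rangle=\sqrt{s_l}+Z_l$ and $\dive f_l=\sqrt{s_l}$. Therefore
\begin{equation}\label{sure}
U[h^b]-U_b=-2\langle\beta,Z\rangle+\sum_l\beta_l^2|f_l|^2+4\sum_l\frac{\partial\beta_l}{\partial Z_l}\,\langle f_l,bf_l\rangle.
\end{equation}
For $|Z|>2L$ we have $h^b=bx$. For $|Z|\le2L$ we have $|f_l|^2\le1+2L^{-3}$ and $|\beta|\le4L$, and the Jacobian of $\beta$ with respect to $Z$ has operator norm at most $C$. Since $m\le L^2$ and $|\beta_l|/\sqrt{s_l}\le1$, the three bounds \eqref{global} follow.

Now let $|Z|<L$, so that $\beta=(\Id-O)Z$. Then
\[
-2\langle\beta,Z\rangle+|\beta|^2=|OZ|^2-|Z|^2=-\bar Z_b^2.
\]
Further, $\partial\beta_l/\partial Z_l=1-O_{ll}\in[0,2]$ and $\langle f_l,bf_l\rangle\le(l/m)(1+L^{-3})$. So \eqref{sure} is at most $-\bar Z_b^2+4\tr B(\Id-O)+C/L$. Since $O=OP$,
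\[
\tr BO=\tr\,(BP)^\top O=\tr\,(PB^2P)^{1/2}=\tr\,(BPB)^{1/2}.
\]
Lemma~\ref{Le.K} now gives $4\tr B(\Id-O)=\K(\mu_b)$. \qed

\subsection{Proof of Theorem~\ref{Th.general}}\label{ss2}

We prove this theorem first, because the same inequalities are needed for Theorem~\ref{Th.oracle}. Unless a range of summation is shown, vectors and matrices are restricted to $\cI$. Put $\cE=\E|X-h(X)-\vt|^2$. By \eqref{noise},
\begin{equation}\label{split}
\ve^{-2}\cR_Q(\wt S,S)\le\sum_{j\le d}V_{jj}+2a_*\frac{\varrho_2^2}{\varrho_1^2}+\cE+\sum_{j>n}\vt_j^2.
\end{equation}
Fix a reference vector $b^0\in\cB$ and write $U_0=U_{b^0}$. Put $D_i=D(b,b^0)+D(c,b^0)$ for $i=(b,c)$, and $D_i=2D(b,b^0)$ for $i=b\in\cP$.

\begin{lemma}\label{Le.risk}
There is an absolute constant $C_0$ such that, with $\Phi_i=U[h_i]+C_0\tau^{-2}D_i$,
\[
\cE\le\E\sum_ip_i(X)\Phi_i(X)+o(1).
\]
\end{lemma}

\begin{proof}
We have $\nabla U_b=2b^2x$ and $\nabla D(b,c)=2(b-c)^2x$, and all vectors of $\cB$ lie in $[0,2]^\cI$. Together with \eqref{global}, this gives, for $G_i=\nabla J_i-\nabla U_0$,
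\begin{equation}\label{grad}
|G_i|^2\le CD_i,\qquad|h_i-b^0x|^2\le C(D_i+L^2).
\end{equation}
Differentiation of the weights yields
\[
Dh=\sum_ip_iDh_i-\tau^{-1}\sum_ip_i(h_i-h)G_i^\top.
\]
Since $|h|^2=\sum_ip_i|h_i|^2-\sum_ip_i|h_i-h|^2$, it follows that
\begin{align}
U[h]&=\sum_ip_i\Big(U[h_i]-|h_i-h|^2+\frac2\tau\langle h_i-h,G_i\rangle\Big)\nonumber\\
&\le\sum_ip_i\big(U[h_i]+\tau^{-2}|G_i|^2\big).\label{mix}
\end{align}
Put $\bar D=L^2+\sum_ip_iD_i$. By \eqref{grad},
\begin{equation}\label{jac}
|h-b^0x|^2+\sum_ip_i|h_i-h|^2\le C\bar D,\qquad\|Dh\|_{\rm op}\le C+C\bar D/\tau.
\end{equation}

The field $h$ is smooth and grows at most linearly, and $Dh$ grows at most quadratically. We may thus apply Stein's identity conditionally on $\psi$, which gives $\E\langle\eta,h(X)\rangle=\E\tr(V\,Dh(X))$. Hence
\[
\cE=\E U[h]-\tr(\Id-V)+\E|\psi|^2+2\E\tr\big((\Id-V)Dh\big)-2\E\langle\psi,h\rangle.
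\]
As $\E\langle\psi,b^0X\rangle=\sum_jb^0_j\E\psi_j^2\ge0$, the last term is at most $\tau^2\E|\psi|^2+\tau^{-2}\E|h-b^0X|^2$. Using $\Id-V\succeq0$, \eqref{small} and \eqref{jac}, we obtain
\[
\cE\le\E U[h]+C\tau^{-1}+C\tau^{-2}\E\bar D.
\]
It remains to insert \eqref{mix} and \eqref{grad}, and to note that $L^2/\tau^2=25m/\Lambda\to0$.
\end{proof}

Let $g_i=J_i-\min_{i'}J_{i'}$. For $i=(b,c)$ we have $U[h_i]=(U_b+U_c)/2-D(b,c)/4$. The inequality $2(J_i-g_i)\le J_{(b,b^0)}+J_{(c,b^0)}$ can therefore be written as
\begin{equation}\label{slack2}
U[h_i]+D_i/8\le U_0+2g_i,\qquad i=(b,c).
\end{equation}
In the same way, $J_i-g_i\le J_{(b,b^0)}$ gives
\begin{equation}\label{slack1}
U_b+D_i/8\le U_0+2g_i+2H,\qquad i=b\in\cP.
\end{equation}
By \eqref{global}, for large $n$ every candidate thus satisfies
\begin{equation}\label{crude}
\Phi_i\le U_0+2g_i+CL^2.
\end{equation}
There are at most $e^{C\Lambda}$ candidates, $p_i\le e^{-g_i/\tau}$, and $H/\tau=\Lambda^2$. Consequently
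\begin{equation}\label{negl}
\sum_{i:\,g_i>H/2}p_i(g_i+L^2)\le CL^2e^{C\Lambda-\Lambda^2/2}=o(1).
\end{equation}
Moreover, \eqref{small} implies
\begin{equation}\label{EU}
\E U_0(X)\le R_{b^0}(\vt)+4\tau^{-3}.
\end{equation}
Since $b^0\in\cB$ was arbitrary, Lemma~\ref{Le.risk} and \eqref{crude}--\eqref{EU} give an absolute constant $C_1\ge1$ such that
\begin{equation}\label{rough}
\cE\le\min_{c\in\cB}R_c(\vt)+C_1L^2.
\end{equation}

Consider now a shrinkage estimate $S^*_\gamma$ with $d'\ge1$. Let $\ell^2=\sum_{j\le d'}\vt_j^2$ and $t_*=\ell^2/(d'+\ell^2)$. Let $t$ be the smallest multiple of $1/n$ with $t\ge t_*$. Then $t-t_*\le\min(1/n,1-t_*)$, so
\[
(1-t)^2\ell^2+t^2d'=\frac{d'\ell^2}{d'+\ell^2}+(d'+\ell^2)(t-t_*)^2\le\frac{d'\ell^2}{d'+\ell^2}+1.
\]
Let $\gamma'$ be $\gamma$ with its first $d'$ entries replaced by $t$. We apply Lemma~\ref{Le.shrink} to the first $d'$ coordinates and \eqref{noise} to the others. Since $a_*\sigma_Q/\varrho_1^2\le d$, this gives
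\[
\ve^{-2}\cR_Q(S^*_\gamma,S)\ge\sum_{j\ge1}\big((1-\gamma'(j))^2\vt_j^2+\gamma'(j)^2\big)-Cd.
\]
For $d'=0$ the same bound holds with $\gamma'=\gamma$. The theorem follows from \eqref{split} and from \eqref{rough} with $c=1-\gamma'$. \qed

\subsection{Proof of Theorem~\ref{Th.oracle}}\label{ss3}

A Pinsker vector that nearly minimizes the risk estimate must fit the data on every interval.

\begin{lemma}\label{Le.fit}
Let $b$ be a Pinsker vector and $H'\ge1$. Suppose that $U_b(x)\le U_c(x)+H'$ for all $c\in\cB$. Then $|Y_b(E)|\le2\sqrt{H's_b(E)}+H'$ for every interval $E\subset\cI$.
\end{lemma}

\begin{proof}
Let $E\ne\emptyset$ and $i=\lceil\sqrt{s_b(E)/H'}\,\rceil$, so that $1\le i\le n$. Use \eqref{pert} with $t=\pm1/i$, the sign being that of $Y_b(E)$. Then
\[
|t|\,|Y_b(E)|\le(2t-t^2)Y_b(E)\le t^2s_b(E)+H'.
\]
Thus $|Y_b(E)|\le s_b(E)/i+iH'$, which implies the claim.
\end{proof}

From now on the reference vector is $b^0=b^{k,\omega_0}$, with an integer $\omega_0\in[n^\delta,n]$. Every slow sequence is then $o(\omega_0^\epsilon)$ for each $\epsilon>0$. By Lemma~\ref{Le.sums}(i), at least $\omega_0/(2km)-d-C$ indices $j\in\cI$ satisfy $(l-1/2)/m\le b^0_j<l/m$. So the block sums of $b^0$ are at least $\omega_0/(Cm^2)$, and $b^0\in\cP$ for large $n$. We write $A_0=A_{b^0}$, $s_0=s_{b^0}(A_0)$ and $\bar Z_0=\bar Z_{b^0}$. Note that $s_0\sim\omega_0/(k+1)$.

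The main step is the following deterministic inequality.

\begin{lemma}\label{Le.key}
For every $x\in\bbr^\cI$ and every candidate $i$ with $g_i\le H/2$,
\[
\Phi_i\le U_0-\min(\bar Z_0^2,\Lambda)+\K(\mu_k)+o(1).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: pairs.} Let $i=(b,c)$. Since $b^0$ is a candidate of cost $U_0$, we have $U[h_i]\le J_i-H\le U_0-H/2$. By \eqref{slack2}, $U[h_i]+D_i/8\le U_0+H$. We average these inequalities, giving the weight $8C_0\tau^{-2}\le1/6$ to the second. The result is $\Phi_i\le U_0-H/4\le U_0-\Lambda$.

\emph{Step 2: distant Pinsker vectors.} Let $i=b\in\cP$. By \eqref{slack1} and \eqref{global}, $\Phi_i\le U_0+CL^2-D_i/16$. Hence $\Phi_i\le U_0-\Lambda$ unless
\begin{equation}\label{near}
D(b,b^0)\le CL^2.
\end{equation}
We assume \eqref{near} in the rest of the proof. Then $\Phi_i=U[h^b]+o(1)$.

For each $c\in\cB$ we have $U_b\le J_{(c,c)}+H/2=U_c+3H/2$. By Lemma~\ref{Le.fit},
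\begin{equation}\label{fit}
|Y_b(E)|\le\sqrt{6Hs_b(E)}+3H/2\quad\text{for all intervals }E\subset\cI.
\end{equation}
In particular $|Z_l|\le4\sqrt H$ for each $l$. Thus $|Z|<L$, and \eqref{local} gives
\begin{equation}\label{step2}
\Phi_i\le U_b-\bar Z_b^2+\K(\mu_b)+o(1).
\end{equation}

\emph{Step 3: identification of $b$.} Let $b=b^{k',\omega}$. We claim that, for large $n$,
\begin{equation}\label{ident}
k'=k\qquad\text{and}\qquad|\omega-\omega_0|\le CL\sqrt{\omega_0}.
\end{equation}
If $E$ is an interval with $s_b(E)\ge L^8$, then $\sum_{j\in E}b_j^2x_j^2\ge s_b(E)/2$ by \eqref{fit}. So \eqref{near} implies
\begin{equation}\label{ratio}
\min_{j\in E}\,(1-b^0_j/b_j)^2\le CL^2/s_b(E).
\end{equation}
Apply this to the blocks of $b$ with numbers $[m/4]+1$ and $[m/2]+1$. We find indices $j_1,j_2>d$ such that $b_{j_1}$ and $b^0_{j_1}$ are $1/4+o(1)$, while $b_{j_2}$ and $b^0_{j_2}$ are $1/2+o(1)$. For $j\ge2$ we have $\alpha_{k',j}=\varpi_j^{k'}(1+O(j^{-2}))$ uniformly in $k'$. Hence both $(\varpi_{j_2}/\varpi_{j_1})^k$ and $(\varpi_{j_2}/\varpi_{j_1})^{k'}$ equal $2+o(1)$. This forces $k'/k=1+o(1)$, and so $k'=k$.

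On the interval $A_b\cap A_0$ the ratio $b^0_j/b_j$ is now the constant $t_1=(\omega/\omega_0)^k$. Taking $j=j_1$ shows that $t_1=1+o(1)$. Therefore $s_b(A_b\cap A_0)\ge\omega_0/C$, and \eqref{ratio} gives $|t_1-1|\le CL/\sqrt{\omega_0}$. This proves \eqref{ident}.

By \eqref{ident}, Lemma~\ref{Le.sums}(i) and $m\to\infty$, the measure $\mu_b$ tends weakly to $\mu_k$. By Lemma~\ref{Le.K},
\begin{equation}\label{Kconv}
\K(\mu_b)=\K(\mu_k)+o(1).
\end{equation}

\emph{Step 4: comparison of $b$ with $b^0$.} Let $u$ be the point of $[-\sqrt\Lambda,\sqrt\Lambda]$ nearest to $\bar Z_0$, and let $t_0=1-u/\sqrt{s_0}$. Define $c^0$ to be $t_0b^0$ on $A_0$ and $1$ elsewhere. Define $c$ to be $t_0t_1b$ on $A_b$ and $1$ elsewhere. By \eqref{pert},
\begin{equation}\label{c0}
U_{c^0}=U_0-u^2+\frac{u^3}{\sqrt{s_0}}-u(\bar Z_0-u)\Big(2-\frac u{\sqrt{s_0}}\Big)\le U_0-u^2+o(1),
\end{equation}
because $u(\bar Z_0-u)\ge0$. Minimizing \eqref{pert} over $t$ and using $|\bar Z_b|<L$, we also get
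\begin{equation}\label{c1}
U_c\ge U_b-\frac{\bar Z_b^2}{1+\bar Z_b/\sqrt{s_b(A_b)}}\ge U_b-\bar Z_b^2-o(1).
\end{equation}

The vectors $c$ and $c^0$ differ only on the interval $E=A_b\triangle A_0$, which has at most $CL\sqrt{\omega_0}$ points. On $E$ one of them equals $1$ and the other equals $f_j=t_0\alpha_{k,j}/(\pi\omega_0)^k$. Thus
\[
|U_c-U_{c^0}|=\bigg|\sum_{j\in E}\Big(\frac{f_j^2-1}{b_j^2}\,(b_j^2x_j^2-b_j)+(f_j^2-1)\Big(\frac1{b_j}-1\Big)+(f_j-1)^2\Big)\bigg|.
\]
On $E$ the sequences $f_j$ and $b_j$ are monotone and equal to $1+O(L/\sqrt{\omega_0})$. The last two summands therefore contribute $O(L^3/\sqrt{\omega_0})$. The maximum modulus and the total variation of $(f_j^2-1)/b_j^2$ on $E$ are $O(L/\sqrt{\omega_0})$. By summation by parts and \eqref{fit}, the first summand contributes at most
\[
\frac{CL}{\sqrt{\omega_0}}\big(\sqrt{HL}\,\omega_0^{1/4}+H\big)=o(1).
\]
Hence $U_c=U_{c^0}+o(1)$. Now \eqref{c0} and \eqref{c1} yield $U_b-\bar Z_b^2\le U_0-u^2+o(1)$. Since $u^2=\min(\bar Z_0^2,\Lambda)$, the lemma follows from \eqref{step2} and \eqref{Kconv}.
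\end{proof}

For the candidates with $g_i>H/2$ we use \eqref{crude} and \eqref{negl}. Then Lemmas~\ref{Le.risk} and~\ref{Le.key} and \eqref{EU} give
\begin{equation}\label{almost}
\cE\le R_{b^0}(\vt)+\K(\mu_k)-\E\min\big(\bar Z_0^2(X),\Lambda\big)+o(1).
\end{equation}
We now show that, for all $\vt$,
\begin{equation}\label{goal}
\cE\le R_{b^0}(\vt)+\cc_k+o(1).
\end{equation}
Write $b$ for $b^0$. If $\min_{c\in\cB}R_c(\vt)\le R_b(\vt)-C_1L^2$, then \eqref{goal} follows from \eqref{rough}, as $\cc_k>0$.

Suppose the contrary. At the point $x_j=(\vt_j^2+1)^{1/2}$ we have $U_c(x)=R_c(\vt)$ for all $c$. So Lemma~\ref{Le.fit}, with $H'=C_1L^2$, shows that
\begin{equation}\label{profile}
\sum_{j\in E}\big(b_j^2(\vt_j^2+1)-b_j\big)=o(\omega_0)
\end{equation}
uniformly over the intervals $E\subset A_0$. Summing by parts against the monotone sequence $b_j^2$, we get $\sum_{A_0}b_j^4(\vt_j^2+1)=\sum_{A_0}b_j^3+o(\omega_0)$.

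We may represent $\eta$ as $V^{1/2}\zeta$, with $\zeta$ standard Gaussian and independent of $\psi$. The variable $Z'=\bar Z_0(\vt+\zeta)$ satisfies
\[
\Var Z'=\frac1{s_0}\sum_{j\in A_0}b_j^4(4\vt_j^2+2)=\frac1{s_0}\sum_{j\in A_0}(4b_j^3-2b_j^4)+o(1)=\nn_k+o(1).
\]
It is a polynomial of degree two in $\zeta$, so its fourth central moment is at most $C(\Var Z')^2$. If $|\E Z'|\le\Lambda^{1/8}$, then
\[
\E\min(Z'^2,\Lambda)\ge\E Z'^2-\Lambda^{-1}\E Z'^4\ge\nn_k-o(1).
\]
If $|\E Z'|>\Lambda^{1/8}$, then $\E\min(Z'^2,\Lambda)\ge\Lambda^{1/4}/8\ge\nn_k$ for large $n$, by Chebyshev's inequality.

Next, $(\Id-V^{1/2})^2\preceq\Id-V$, so $\E|X-\vt-\zeta|^2\le\tau^{-3}$ by \eqref{small}. By \eqref{profile}, $\E\sum_{A_0}b_j^2(\vt_j+\zeta_j)^2\le2s_0$. The Cauchy--Schwarz inequality then gives $\E|\bar Z_0(X)-Z'|\le C\tau^{-3/2}$. The function $u\mapsto\min(u^2,\Lambda)$ is $2\sqrt\Lambda$-Lipschitz, whence
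\[
\E\min\big(\bar Z_0^2(X),\Lambda\big)\ge\nn_k-o(1).
\]
With \eqref{almost}, this proves \eqref{goal}.

Finally, let $\gamma=\gamma_{k,\omega_0}$ and $T_\gamma=\sum_{j\ge1}\gamma^2(j)V_{jj}$. Since $\sum_{j\le d}(1-\gamma(j))\le Cd^2/\omega_0=o(1)$, relations \eqref{split}, \eqref{goal} and \eqref{small} give
\begin{equation}\label{final}
\cR_Q(\wt S,S)\le\sum_{j\ge1}(1-\gamma(j))^2\theta_j^2+\frac{\varrho_1^2}n\big(T_\gamma+\cc_k+o(1)\big)+\frac{2a_*\varrho_2^2}n.
\end{equation}
By \eqref{noise} and Lemma~\ref{Le.sums}(ii), $T_\gamma\ge\omega_0/C-2a_*\ge2a_*$ for large $n$. Comparing \eqref{final} with \eqref{linrisk} completes the proof. \qed

\subsection{Proof of Theorem~\ref{Th.up}}

Here and below we use the notation
\begin{equation}\label{Omega}
q_k=\frac{2k^2}{(k+1)(2k+1)},\qquad\Omega(\vt)=\Big(\frac{2k}{q_k\pi^{2k}}\sum_{j\ge1}\alpha_{k,j}^2\vt_j^2\Big)^{1/(2k+1)}.
\end{equation}
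Let $p=2k/(2k+1)$, and let $\Omega_r$ be the value of $\Omega(\vt)$ when $\sum_j\alpha_{k,j}^2\vt_j^2=r/\ve^2$. A direct computation gives
\begin{equation}\label{Pinsker}
\ve^2\,\frac{k\,\Omega_r}{k+1}=l_k(r)\,\ve^{2p}.
\end{equation}
Uniformly in $Q$ and $r$ we have $\Omega_r=n^{1/(2k+1)+o(1)}$. So \eqref{final} applies with $\omega_0=[\Omega_r]$ and $\delta=1/(2k+2)$. Since $V_{jj}\le1$, Lemma~\ref{Le.sums}(iii) and \eqref{Pinsker} yield \eqref{eachQ}.

By $\varrho_1^2\le\varsigma^*-\varrho_2^2$ and the concavity of $t\mapsto t^p$,
\[
l_k(r)\Big(\frac{\varrho_1^2}n\Big)^p\le l_k(r)\,v_n^{-p}-p\,l_k(r)\,v_n^{1-p}\,\frac{\varrho_2^2}n.
\]
For large $n$ we have $p\,l_k(r_1)v_n^{1-p}\ge2a_*$, so the negative term absorbs the last term of \eqref{eachQ}. Taking the supremum over $Q$ gives the second assertion. \qed

\subsection{Proofs of Theorems~\ref{Th.oraclelow} and~\ref{Th.low}}

Let $Q=Q_0$. Then $\ve^2=1/v_n$, and the variables $X_j=\wh\theta_j/\ve$, $j\ge1$, are independent $N(\vt_j,1)$ and form a sufficient statistic. In this subsection sequences are indexed by all $j\ge1$. We identify an estimate with the sequence $\wh\vt$ of its Fourier coefficients divided by $\ve$.

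\begin{proposition}\label{Pr.low}
Fix $k\ge1$ and $\delta,\rho\in(0,1)$, and let $\omega=\omega_n\ge n^\delta$. Let $\Theta_n$ be the set of finitely supported $\vt$ with $|\Omega(\vt)/\omega-1|\le\rho$. Then
\[
\liminf_{n\to\infty}\ \inf_{\wh\vt\in\Sigma_n}\ \sup_{\vt\in\Theta_n}\Big(\E_\vt|\wh\vt-\vt|^2-\frac{k\,\Omega(\vt)}{k+1}\Big)\ge\cc_k.
\]
With $\Sigma_{n,k}$ in place of $\Sigma_n$, the bound is $\bar\cc_k$.
\end{proposition}

\begin{proof}
\emph{Step 1: the prior.} In this proof $m\ge2$ is a fixed integer, and the block notation is defined afresh. Let $b=b^{k,\omega}$ and
\[
E_l=\big\{j\ge1:(l-1)/m\le b_j<\min(l/m,1-\omega^{-1/4})\big\},\qquad s_l=\sum_{j\in E_l}b_j.
\]
By Lemma~\ref{Le.sums}(i),
\[
\frac{(k+1)s_l}\omega\to e_l^2:=\mu_k\Big(\Big[\frac{l-1}m,\frac lm\Big]\Big),\qquad\frac{s_l}{\card E_l}\to B_l\in\Big(\frac{l-1}m,\frac lm\Big).
\]
Put $e=(e_l)$ with $e_l>0$, $B=\diag(B_l)$ and $P=\Id-ee^\top$.

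Let $\kappa\in\bbr^m$ be a random vector whose law does not depend on $n$. We assume that it has a smooth compactly supported density with a finite Fisher information matrix $I_0$. Put $u_j=\kappa_l/\sqrt{s_l}$ for $j\in E_l$, and $u_j=0$ outside the blocks. Given $\kappa$, let the $\vt_j$ be independent, with
\[
\vt_j\sim N\Big(0,\frac1{b_j(1-u_j)}-1\Big).
\]
As $u_j=O(\omega^{-1/2})$, these variances are nonnegative for large $n$, and they vanish when $b_j=1$. For $\kappa=0$ this would be Pinsker's prior. Below, $\E$ includes the average over the prior, and a bar denotes the posterior mean. Then $\bar\vt_j=(1-b_j+b_j\bar u_j)X_j$, and every estimate satisfies
\begin{equation}\label{pyth}
\E|\wh\vt-\vt|^2=\E|(1-b)X-\vt|^2-\E\sum_l\lambda_l\bar\kappa_l^2+\E|\wh\vt-\bar\vt|^2,
\end{equation}
where $\lambda_l=s_l^{-1}\sum_{j\in E_l}b_j^2X_j^2$. Given $\kappa$, the variable $\lambda_l$ has mean $1+O(\omega^{-1/2})$ and variance $O(1/\omega)$. Since $\bar\kappa$ is bounded, $\E\sum_l\lambda_l\bar\kappa_l^2=\E|\bar\kappa|^2+o(1)$.

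\emph{Step 2: the curvature of Pinsker's bound.} Put $T=\sum_jb_j^2\vt_j^2$ and $T_0=q_k\omega/(2k)$. By Lemma~\ref{Le.sums}(ii), the first term on the right of \eqref{pyth} is $\E T+q_k\omega+o(1)$. Under the prior $\Omega(\vt)=\omega(T/T_0)^{1/(2k+1)}$. So Taylor's formula gives, uniformly in $T\ge0$,
\[
\frac{k\,\Omega(\vt)}{k+1}=T+q_k\omega-\frac{k+1}\omega(T-T_0)^2+O\Big(\frac{|T-T_0|^3}{\omega^2}\Big).
\]
Given $\kappa$, the variable $T$ is a combination of $O(\omega)$ independent $\chi^2_1$ variables with the bounded coefficients $b_j/(1-u_j)-b_j^2$. By Lemma~\ref{Le.sums},
\[
\E(T\,|\,\kappa)=T_0+\sum_l\sqrt{s_l}\,\kappa_l+O(1),\qquad\frac{k+1}\omega\Var(T\,|\,\kappa)=\mm_k+o(1),
\]
and $\E|T-T_0|^i=O(\omega^{i/2})$ for every $i$. Consequently the Bayes excess risk $\mathbf r_n=\E|\wh\vt-\vt|^2-\frac k{k+1}\E\Omega(\vt)$ satisfies
\begin{equation}\label{bayes}
\mathbf r_n=\E\langle e,\kappa\rangle^2-\E|\bar\kappa|^2+\E|\wh\vt-\bar\vt|^2+\mm_k+o(1).
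\end{equation}

It suffices to bound $\mathbf r_n$ from below. Indeed, by the moment bounds, the prior probability of the complement of $\Theta_n$ decreases faster than any power of $\omega$. An estimate from $\Sigma_n$ may be projected onto the ball of radius $\omega^{k+1}$ in $\ell_2$. This ball contains $\Theta_n$ for large $n$, so the loss on $\Theta_n$ does not increase. An estimate from $\Sigma_{n,k}$ satisfies $|\wh\vt|^2\le\sum_{j\le n}X_j^2$ as it stands. In both cases $\E|\wh\vt-\vt|^4$ is bounded by a power of $\omega$. Hence the complement of $\Theta_n$ contributes $o(1)$ to $\mathbf r_n$.

Given $\kappa$, the variable $X_j$ is centered Gaussian with variance $1/(b_j(1-u_j))$. The Fisher information matrix for $\kappa$ is thus diagonal, with entries $\card E_l/(2s_l(1-\kappa_l/\sqrt{s_l})^2)$. It tends to $(2B)^{-1}$ uniformly on the support of $\kappa$. By Lemma~\ref{Le.vT},
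\begin{equation}\label{vT}
\E(\bar\kappa-\kappa)(\bar\kappa-\kappa)^\top\succeq\big((2B)^{-1}+I_0\big)^{-1}-o(1)\,\Id.
\end{equation}

\emph{Step 3: arbitrary estimates.} Since $\E|\bar\kappa|^2=\E|\kappa|^2-\E|\bar\kappa-\kappa|^2$, relations \eqref{bayes} and \eqref{vT} give
\begin{equation}\label{lowgen}
\liminf_{n\to\infty}\mathbf r_n\ge-\E|P\kappa|^2+\tr\big((2B)^{-1}+I_0\big)^{-1}+\mm_k.
\end{equation}
We now choose the law of $\kappa$. For $0<\epsilon<1/2$ let
\[
P_\epsilon=(1-\epsilon)P+\epsilon ee^\top,\qquad M=(BP_\epsilon B)^{1/2},\qquad G=2BM^{-1}B-2B.
\]
We have $M^2\preceq(1-\epsilon)B^2$, and the square root is operator monotone. So $M\preceq\sqrt{1-\epsilon}\,B$, and $G$ is positive definite. Let $\kappa$ have a density proportional to that of $N(0,G)$ multiplied by $\chi^2(|\kappa|/R)$. As $R\to\infty$, we have $\E\kappa\kappa^\top\to G$ and $I_0\to G^{-1}$. Now
\[
\big((2B)^{-1}+G^{-1}\big)^{-1}=2B-4B(2B+G)^{-1}B=2B-2M.
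\]
Also $P\preceq P_\epsilon/(1-\epsilon)$ and $\tr(P_\epsilon BM^{-1}B)=\tr M$, so that
\[
\tr PG\le\frac{2\tr M}{1-\epsilon}-2\tr B+2\langle e,Be\rangle.
\]
Let $R\to\infty$ and then $\epsilon\to0$. By \eqref{lowgen}, the lower limit in the proposition is at least
\[
4\big(\tr B-\tr\,(BPB)^{1/2}\big)-2\langle e,Be\rangle+\mm_k.
\]
As $m\to\infty$, the measure $\sum_le_l^2\delta_{B_l}$ tends weakly to $\mu_k$. By Lemma~\ref{Le.K}, the last expression tends to $\K(\mu_k)-2\int t\dd\mu_k+\mm_k=\cc_k$.

\emph{Step 4: convex combinations.} For each $\omega'$ the ratio $b_j^{k,\omega'}/\alpha_{k,j}$ is nonincreasing in $j$. So on the union of the blocks an estimate from $\Sigma_{n,k}$ has the form $\wh\vt_j=(1-b_j+b_ju'_j)X_j$, with a random \emph{nondecreasing} sequence $u'_j$.

Translate the law of $\kappa$ so that its support lies in the open convex cone $\{\kappa_1/e_1>\dots>\kappa_m/e_m\}$. This does not change $I_0$. For large $n$ the sequence $u_j$, and hence $\bar u_j$, is then \emph{nonincreasing} on the union of the blocks. Oppositely ordered sequences have nonpositive covariance under any weights. So the weighted variance of $u'-\bar u$ is at least that of $\bar u$. With the weights $b_j^2X_j^2$ this gives
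\[
|\wh\vt-\bar\vt|^2\ge\sum_l\sum_{j\in E_l}b_j^2X_j^2(u'_j-\bar u_j)^2\ge\min_{t\in\bbr}\sum_l\lambda_l\big(t\sqrt{s_l}-\bar\kappa_l\big)^2.
\]
The expectation of the right-hand side is $\E|P\bar\kappa|^2+o(1)$. By \eqref{bayes} and \eqref{vT},
\[
\mathbf r_n\ge\E\langle e,\kappa-\bar\kappa\rangle^2+\mm_k-o(1)\ge\big\langle e,\big((2B)^{-1}+I_0\big)^{-1}e\big\rangle+\mm_k-o(1).
\]
By dilating the law of $\kappa$ before the translation we can make $I_0$ arbitrarily small. Letting then $m\to\infty$, we obtain the bound $2\int t\dd\mu_k+\mm_k=\bar\cc_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.low}]
Use Proposition~\ref{Pr.low} with $\omega=\Omega_{r_0}$, where $r_0=(r_1+r_2)/2$, and with a small $\rho$. Each $\vt\in\Theta_n$ corresponds to a trigonometric polynomial $S\in W_{k,r}$ with $r=\sum_j\alpha_{k,j}^2\theta_j^2\in[r_1,r_2]$. For this $r$ we have $\Omega(\vt)=\Omega_r$, and the theorem follows from \eqref{Pinsker}.
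\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.oraclelow}]
The upper bound is Theorem~\ref{Th.oracle}. For the lower bounds take $\omega=n^{(1+\delta)/2}$ and $\rho=1/2$. If $\vt\in\Theta_n$ and $n$ is large, then $\gamma=\gamma_{k,[\Omega(\vt)]}$ belongs to $\Gamma_{k,\delta}$. By \eqref{linrisk} and Lemma~\ref{Le.sums}(iii),
\[
v_n\cR^*_n(\wh S_\gamma,S)\le\frac{k\,\Omega(\vt)}{k+1}+o(1).
\]
Since $\cR^*_n\ge\cR_{Q_0}$, Proposition~\ref{Pr.low} gives both lower bounds.
\end{proof}

\appendix
\section{Appendix}

\subsection{Properties of the Pinsker weights}

\begin{lemma}\label{Le.sums}
Fix $k$, let $b=b^{k,\omega}$, and let $q_k$ and $\Omega(\vt)$ be given by \eqref{Omega}. As $\omega\to\infty$, the following hold.
\begin{enumerate}
\item[(i)] $\card\{j\ge1:b_j<u\}=\omega u^{1/k}+O(1)$ uniformly in $0\le u\le1$. In particular, $(k+1)\omega^{-1}\sum_{j:\,b_j<1}b_j\delta_{b_j}$ tends weakly to $\mu_k$.
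\item[(ii)] $\sum_{j\ge1}b_j(1-b_j)=q_k\omega/(2k)+O(1)$ and $\sum_{j\ge1}(1-b_j)^2=q_k\omega+o(1)$.
\item[(iii)] If $\Omega(\vt)\le\Omega$ and $|\omega-\Omega|\le1$, then, uniformly,
\[
\sum_{j\ge1}\big(b_j^2\vt_j^2+(1-b_j)^2\big)\le\frac{k\,\Omega}{k+1}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Assertion (i) follows from $\alpha_{k,j}^{1/k}=\pi j+O(1)$. It gives the first formula in (ii) after integration by parts.

For the second formula, note that $0\le\alpha_{k,j}-\varpi_j^k\le Cj^{k-2}$. Replacing $\alpha_{k,j}$ by $\varpi_j^k$ thus changes the sum by $O(\omega^{-1}\ln\omega)$. The new sum is $f(0)+2\sum_{i\ge1}f(2i/\omega)$, where $f(x)=(1-x^k)_+^2$. As $f'$ has bounded variation on $[0,\infty)$, the trapezoidal rule shows that it equals $\omega\int_0^1f\dd x+O(1/\omega)=q_k\omega+O(1/\omega)$.

The left-hand side in (iii) is therefore at most
\[
q_k\Big(\frac{\Omega^{2k+1}}{2k\,\omega^{2k}}+\omega\Big)+o(1).
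\]
As a function of $\omega$, the main term takes its minimum $k\Omega/(k+1)$ at $\omega=\Omega$. Its second derivative is $O(1/\Omega)$ for $|\omega-\Omega|\le1$. This proves (iii).
\end{proof}

\subsection{Properties of the functional $\K$}

\begin{lemma}\label{Le.K}
The functional $\K$ is weakly continuous, and
\[
2\int t\dd\mu\le\K(\mu)\le4\int t\dd\mu.
\]
The second inequality is strict unless $\mu$ is a point mass. If $B=\diag(B_l)$ with $0<B_l\le1$, $e$ is a unit vector and $P=\Id-ee^\top$, then
\[
4\big(\tr B-\tr\,(BPB)^{1/2}\big)=\K\Big(\sum_le_l^2\delta_{B_l}\Big).
\]
\end{lemma}

\begin{proof}
The function $-\ln\int s^2(s^2+t^2)^{-1}\mu(\mathrm{d}t)$ lies between $0$ and $\ln(1+s^{-2})$, so continuity follows by dominated convergence. This function is at least $\int t^2(s^2+t^2)^{-1}\mu(\mathrm{d}t)$. By Jensen's inequality it is at most $\int\ln(1+t^2/s^2)\,\mu(\mathrm{d}t)$, strictly so unless $\mu$ is a point mass. The two bounds follow from
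\[
\int_0^\infty\frac{t^2}{s^2+t^2}\dd s=\frac{\pi t}2,\qquad\int_0^\infty\ln\Big(1+\frac{t^2}{s^2}\Big)\dd s=\pi t.
\]
The second of these formulas, applied to eigenvalues, also gives
\[
\tr B-\tr\,(BPB)^{1/2}=-\frac1\pi\int_0^\infty\ln\frac{\det(s^2\Id+BPB)}{\det(s^2\Id+B^2)}\dd s.
\]
Since $BPB=B^2-(Be)(Be)^\top$, the ratio of the determinants is
\[
1-\sum_l\frac{e_l^2B_l^2}{s^2+B_l^2}=\sum_l\frac{e_l^2s^2}{s^2+B_l^2}.\qedhere
\]
\end{proof}

\subsection{A lower bound for scalar shrinkage}

\begin{lemma}\label{Le.shrink}
Let $Y=\vt+\eta+\psi'$ in $\bbr^{d'}$, with $d'\ge1$ and $|\vt|=\ell$. Suppose that $\eta\sim N(0,V)$, $V\preceq\Id$ and $\tr(\Id-V)\le2a_*$. Suppose that $\psi'$ is centered and independent of $\eta$, and that the covariance matrix of $Y$ is at most $\varkappa\,\Id$. Then, with an absolute constant $C$,
\[
\E\min_{t\in\bbr}|tY-\vt|^2\ge\frac{d'\ell^2}{d'+\ell^2}-C(a_*+\varkappa).
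\]
\end{lemma}

\begin{proof}
We may assume that $\ell>0$. Let $x_1=\langle Y,\vt\rangle/\ell$, and let $x_2$ be the distance from $\eta$ to the span of $\vt$ and $\psi'$. The component of $Y$ orthogonal to $\vt$ has length at least $x_2$. Hence $\min_t|tY-\vt|^2\ge\ell^2f(x)$, where $x=(x_1,x_2)$, $f(x)=x_2^2/|x|^2$ and $f(0)=0$.

The function $f$ is bounded, homogeneous of degree zero and smooth away from the origin. So, for $x^0=(\ell,\sqrt{d'})$ and all $x$,
\[
f(x)\ge f(x^0)+\langle\nabla f(x^0),x-x^0\rangle-C|x-x^0|^2/|x^0|^2.
\]
We have $\E x_1=\ell$ and $\Var x_1\le\varkappa$. Given $\psi'$, the second moment of $x_2$ lies in $[d'-2-2a_*,d']$, and its variance is at most one by the Gaussian Poincar\'e inequality. Thus
\[
0\le\sqrt{d'}-\E x_2\le\frac{3+2a_*}{\sqrt{d'}},\qquad\E(x_2-\sqrt{d'})^2\le2(3+2a_*).
\]
Since $0\le\ell^2\partial_2f(x^0)\le2\sqrt{d'}$, the lemma follows on taking expectations.
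\end{proof}

\subsection{The van Trees inequality}

We use the following matrix form of this inequality; see \cite{GL}.

\begin{lemma}\label{Le.vT}
Let $\kappa\in\bbr^m$ have a smooth compactly supported density with a finite Fisher information matrix $I_0$. Given $\kappa$, let $X$ be a centered Gaussian vector whose covariance matrix is nondegenerate and smooth in $\kappa$. Let $I(\kappa)$ be the Fisher information matrix of $X$. Then $\bar\kappa=\E(\kappa\,|\,X)$ satisfies
\[
\E(\bar\kappa-\kappa)(\bar\kappa-\kappa)^\top\succeq\big(\E I(\kappa)+I_0\big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be the gradient in $\kappa$ of the logarithm of the joint density of $(\kappa,X)$. Integration by parts gives $\E(\bar\kappa-\kappa)\Psi^\top=\Id$, while $\E\Psi\Psi^\top=\E I(\kappa)+I_0$. The matrix Cauchy--Schwarz inequality gives the result.
\end{proof}

\end{document}
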